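# GEOMETRIC ERGODICITY OF HYBRID CHAINS WITHOUT A CONTRACTING NORM

Claude

*Autonomous unpublished manuscript*

AMS Subject classification: 60J05 (60J22, 46B70)

Keywords and phrases: Geometric ergodicity, hybrid sampler, non-reversible chain, interpolation.

**Abstract**

Roberts and Rosenthal (1997) proved that a random-scan hybrid sampler inherits geometric ergodicity from the Gibbs sampler, provided that the powers of its updates converge to the exact updates in a norm which all stationary kernels contract. We allow an arbitrary norm in which each update is bounded. The conclusion then holds in norms interpolated between the given one and $L^2$, and we show that it can fail in the given norm. In particular, suppose that the updates are bounded and converge in a common $V$-uniform norm, and that the random-scan Gibbs sampler is irreducible and geometrically ergodic. Then, on a countably generated space, the random-scan hybrid is geometrically ergodic. The updates need not be reversible, and the hybrid need not have an $L^2$ spectral gap.

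## 1 Introduction

A hybrid sampler for a distribution $\pi$ replaces each exact Gibbs update $P_i$ by a kernel $Q_i$ which is easier to simulate, and whose powers converge to $P_i$. The basic result on such chains is Theorem 3.1 of Roberts and Rosenthal (1997). It says that if the Gibbs sampler is geometrically ergodic in a norm $\mathcal N$, and $Q_i^n\to P_i$ in the associated operator norm, then $\frac1k(Q_1+\dots+Q_k)$ is geometrically ergodic in $\mathcal N$. The norm must be *$\pi$-contracting*: no kernel preserving $\pi$ may increase it. As those authors observe, this usually excludes the $V$-norms, which are the norms controlled by drift conditions. It usually excludes Wasserstein norms too.

Later work has sharpened the theorem considerably. Uniformly ergodic updates were treated by Roberts and Rosenthal (1998) and Jones et al. (2014), and two-component samplers by Qin and Jones (2022). For reversible updates, Qin et al. (2023) compared the $L^2$ gaps of the exact and hybrid random scans. Kwon et al. (2026) and Kwon (2026) covered deterministic scans, extending the results of Chlebicka et al. (2025) and Gaitonde and Mossel (2024) for exact samplers. There are also comparisons through conductance (Ascolani et al., 2024) and weak Poincaré inequalities (Gao et al., 2026).

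These results measure the updates in total variation or through $L^2$ quantities. For reversible updates little is lost, since convergence in a $V$-norm then implies convergence in $L^2$. Without reversibility this is false (Kontoyiannis and Meyn, 2012). We know of no general inheritance theorem which assumes only $V$-norm convergence of the updates.

Here we remove the contraction hypothesis, asking only that each $Q_i$ preserve $\pi$ and be bounded in $\mathcal N$. The original proof finds one good term in the expansion of a power of the hybrid, and bounds all the other terms by 1. In a general norm the other terms may be exponentially large, and the statement itself becomes false (Proposition 3.1). The remedy is to pass to norms $\mathcal N_\theta$ lying between $L^2$ (at $\theta=0$) and $\mathcal N$.

We first prove (Theorem 2.1) a comparison for arbitrary stationary kernels which are bounded in $\mathcal N$. If one way of combining them is geometrically ergodic in $\mathcal N$, then the random scan which uses them with the same frequencies is geometrically ergodic in $\mathcal N_\theta$ for small $\theta$. The resulting rate bound is optimal to first order in $\theta$.

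We then deduce (Theorem 3.1) the inheritance theorem for arbitrary norms, and (Corollary 3.1) ordinary geometric ergodicity in the case of a $V$-norm. Deterministic scans are also covered when the updates are lazy. Examples show that the change of norm is necessary, that one norm must serve for all the updates, and that deterministic scans need some extra condition.

When $\mathcal N$ is $\pi$-contracting, the theorem of Roberts and Rosenthal already gives a conclusion in $\mathcal N$ itself. Our contribution concerns the remaining norms. Like them, we require the convergence of $Q_i^n$ to be uniform over the coordinates held fixed.

## 2 Comparison of scans in interpolated norms

Let $\pi$ be a probability measure on $\mathcal X$, and call a Markov kernel $Q$ *stationary* if $\pi Q=\pi$. Let $\mathcal M_0$ be the finite signed measures of total mass zero. Let $L^2_0$ consist of those with a density in $L^2(\pi)$, with norm $\|\cdot\|_2$. Stationary kernels are contractions of $L^2_0$.

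By a *norm* we mean any subadditive, absolutely homogeneous function $\mathcal N:\mathcal M_0\to[0,\infty]$. Examples are $\|\cdot\|_2$ (infinite off $L^2_0$), and the $V$-norm $\|\nu\|_V=\sup_{|g|\le V}|\nu(g)|$ for a measurable $V\geq1$.

If $T$ is a linear combination of stationary kernels, let $\|T\|_{\mathcal N}$ be the infimum of the finite $c$ such that $\mathcal N(\nu T)\le c\,\mathcal N(\nu)$ whenever $\mathcal N(\nu)<\infty$. Put $r_{\mathcal N}(T)=\inf_n\|T^n\|_{\mathcal N}^{1/n}$. A stationary kernel is *$\mathcal N$-geometrically ergodic* if $r_{\mathcal N}<1$.

Let $\mathcal L=\{\nu\in L^2_0:\mathcal N(\nu)<\infty\}$. For $0<\theta<1$ and $\nu\in\mathcal L$, define
$$
F(s,\nu)=\inf_{\eta\in L^2_0}\left\{\|\nu-\eta\|_2^2+e^{2s}\mathcal N(\eta)^2\right\},\qquad
\mathcal N_\theta(\nu)^2=\int_{\mathbb R}e^{-2\theta s}F(s,\nu)\,ds. \tag{1}
$$
Set $\mathcal N_\theta=\infty$ off $\mathcal L$. This is the real interpolation norm of Lions and Peetre (see Bergh and Löfström, 1976, Chapter 3). For $g\in L^2(\pi)$, let
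$$\mathcal N^*(g)=\sup\{|\nu(g)|:\nu\in L^2_0,\ \mathcal N(\nu)\le1\}.$$
We record three standard properties.

**Lemma 2.1** *Let $\nu\in\mathcal L$, $\mathcal N^*(g)<\infty$ and $\|T\|_{\mathcal N}<\infty$. Then, with $C_\theta$ depending only on $\theta$,*

*(a) $\|T\|_{\mathcal N_\theta}\le\|T\|_2^{1-\theta}\|T\|_{\mathcal N}^\theta$;*

*(b) $\mathcal N_\theta(\nu)\le C_\theta\|\nu\|_2^{1-\theta}\mathcal N(\nu)^\theta$;*

*(c) $|\nu(g)|\le C_\theta\,\mathcal N_\theta(\nu)\,\|g\|_2^{1-\theta}\mathcal N^*(g)^\theta$.*

**Proof:**
If $c_0>\|T\|_2$ and $c_1>\|T\|_{\mathcal N}$, then $F(s,\nu T)\le c_0^2F(s+\log(c_1/c_0),\nu)$. Integrating gives (a). For (b), integrate the bound $F(s,\nu)\le\min\{\|\nu\|_2^2,e^{2s}\mathcal N(\nu)^2\}$.

For (c) we may assume $\mathcal N^*(g)>0$. By Cauchy–Schwarz,
$$|\nu(g)|^2\le F(s,\nu)\big(\|g\|_2^2+e^{-2s}\mathcal N^*(g)^2\big).$$
Multiply by $e^{-2\theta s}$ and integrate over $[s_0,s_0+1]$, where $e^{s_0}=\mathcal N^*(g)/\|g\|_2$. □

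Call a stationary kernel $Q$ *damped* if there is $c<\infty$ with
$$\langle\nu-\nu Q,\nu\rangle\le c\left(\|\nu\|_2^2-\|\nu Q\|_2^2\right),\qquad \nu\in L^2_0 .$$
If $Q$ is *lazy*, meaning that $Q=\delta I+(1-\delta)R$ for some $\delta>0$ and some Markov kernel $R$, then expanding $\|\nu Q\|_2^2$ gives this with $c=1/(2\delta)$. A reversible kernel with spectrum in $[-1+\delta,1]$ is damped with $c=1/\delta$.

**Definition 2.1** *A* scan *of length $m$ of the stationary kernels $Q_1,\dots,Q_k$ is a kernel $\sum_w c(w)\,Q_{w_1}\cdots Q_{w_m}$, where $c$ is a probability distribution on $\{1,\dots,k\}^m$. Its* frequencies *are*
$$f_i=\frac1m\sum_wc(w)\,\#\{j:w_j=i\}.$$
*It is* admissible *if all the $f_i$ are positive, and either $m=1$ or all the $Q_i$ are damped.*

Thus a random scan $\sum f_iQ_i$ with positive weights is always admissible. Deterministic and random-permutation scans are admissible when the kernels are damped.

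**Theorem 2.1** *Let $\mathcal N$ be any norm, and let $Q_1,\dots,Q_k$ be stationary kernels with $\|Q_i\|_{\mathcal N}<\infty$. Let $W$ be a scan of length $m$ which is $\mathcal N$-geometrically ergodic. Let $K$ be an admissible scan of length $l$ with the same frequencies. Then $K$ is $\mathcal N_\theta$-geometrically ergodic for all sufficiently small $\theta>0$, and*
$$\limsup_{\theta\downarrow0}\ r_{\mathcal N_\theta}(K)^{1/(l\theta)}\ \le\ r_{\mathcal N}(W)^{1/m}. \tag{2}$$

**Remark 2.1** *1. Equality can hold in (2). Let $\pi$ be uniform on $[0,1)$, and let $K=W$ move $x$ to $x/2$ or $(x+1)/2$ with equal probability. Take the Kantorovich norm $\mathcal N(\nu)=\sup|\nu(g)|$, the supremum being over bounded 1-Lipschitz $g$. Then $\|W\|_{\mathcal N}\le\frac12$. Let $g\neq0$ be Lipschitz and 1-periodic with mean zero, and let $\nu$ have density $g$. Then $\nu K^n$ has density $g_n(x)=g(2^nx)$, and $\mathcal N^*(g_n)=O(2^n)$. Lemma 2.1(c) therefore gives $r_{\mathcal N_\theta}(K)\ge2^{-\theta}$.*

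*2. The proof attaches to each operator a first-order "drift", which is nearly additive under products and so depends essentially on the frequencies alone. The idea that differentiating an interpolation scale produces a derivation is due to Rochberg and Weiss (1983) and Jawerth et al. (1986), although we do not use their results. The passage from numerical range to spectrum in Step 5 is classical (Lumer, 1961).*

We need complex scalars. Let $H$ be the complexification of $L^2_0$, and put
$$p_0(x)=\sup_{t\in\mathbb R}\mathcal N(\operatorname{Re}(e^{it}x)).$$
This is a complex seminorm on $\mathcal L_{\mathbb C}=\mathcal L+i\mathcal L$, and is infinite elsewhere. Using $H$ and $p_0$ in (1) defines a seminorm $\|\cdot\|_\theta$ on $\mathcal L_{\mathbb C}$, for which Lemma 2.1(a) holds with the same proof. It agrees with $\mathcal N_\theta$ on $\mathcal L$, because for real $\nu$ neither term in (1) increases when $\eta$ is replaced by its real part.

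For a bounded operator $U$ on $H$, write $|U|$ for its operator norm with respect to $p_0$. We identify a kernel $Q$ with the operator $x\mapsto xQ$, written on the left, so that $|Q|\le\|Q\|_{\mathcal N}$. This reverses products, which does not affect lengths or frequencies.

Finally, let $\mathcal H=L^2(\mathbb R;H)$. Operators on $H$ act pointwise on $\mathcal H$, and commute with the translations $(\tau_u\alpha)(s)=\alpha(s+u)$. The next lemma is proved in the Appendix.

**Lemma 2.2** *Let $x\in\mathcal L_{\mathbb C}$ with $\|x\|_\theta=1$. There are a linear functional $\psi$ on $\mathcal L_{\mathbb C}$ and a vector $\alpha\in\mathcal H$ such that*
$$\psi(x)=1,\qquad|\psi(y)|\le\|y\|_\theta\ \ (y\in\mathcal L_{\mathbb C}),\qquad\|\alpha\|^2=1-\theta,$$
*and such that, for every $u\in\mathbb R$ and every bounded $U$ with $|U|<\infty$,*
$$\left|\langle U\tau_u\alpha,\alpha\rangle-e^{-\theta u}\psi(Ux)\right|\le\theta\,|U|\,e^{-u}. \tag{3}$$

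**Proof of Theorem 2.1:**
Suppose first that $\|W\|_{\mathcal N}\le\omega$, where $0<\omega<1$. Put
$$\gamma=\frac lm\log\frac1\omega,\qquad\varepsilon=\frac1{\log(1/\theta)},$$
with $0<\theta<1/e$. Take $x,\psi,\alpha$ as in Lemma 2.2. We shall show that
$$|\psi(Kx)|\le1-\theta(\gamma-C\varepsilon). \tag{4}$$
Here $C$, and all constants implied by $O(\cdot)$, depend only on the kernels, the two scans, $\mathcal N$ and $\omega$. They do not depend on $\theta$ or $x$.

*Step 1: Dissipation and drift.* Let $\sigma$ be the measure on $(0,\infty)$ with density $u\mapsto\varepsilon\int_\theta^1e^{-tu}dt$. For $\operatorname{Re}z\ge0$,
$$\int e^{-zu}\sigma(du)=\varepsilon\int_\theta^1\frac{dt}{t+z}.$$
Thus $\sigma$ is a probability measure, and $\kappa=\int e^{-\theta u}\sigma(du)$ satisfies
$$1-\kappa=\int e^{-u}\sigma(du)=\varepsilon\log\frac2{1+\theta}\in[0,\varepsilon].$$
Let $A=\int\tau_u\,\sigma(du)$, and write $A=S+J$ with $S$ self-adjoint and $J$ skew-adjoint. These are the Fourier multipliers with symbols
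$$\frac\varepsilon2\log\frac{1+\xi^2}{\theta^2+\xi^2}\qquad\text{and}\qquad i\varepsilon\big(\arctan(\xi/\theta)-\arctan\xi\big).$$
Hence $0\le S\le I$ and $\|J\|\le2\varepsilon$. Averaging (3) over $\sigma$ gives
$$\left|\langle U\tau_uA\alpha,\alpha\rangle-\kappa e^{-\theta u}\psi(Ux)\right|\le\varepsilon\theta\,|U|\,e^{-u}. \tag{5}$$

Consider operators $Z=U\tau_u$, where $U$ is a contraction of $H$. They are contractions of $\mathcal H$, and they commute with $S$ and $J$. Define
$$\mathcal E(Z)=\theta^{-1}\operatorname{Re}\langle(I-Z)\alpha,\alpha\rangle\ge0,\qquad
\mathcal D(Z)=\theta^{-1}\operatorname{Re}\langle(I-Z)J\alpha,\alpha\rangle .$$
Both are affine in $Z$. Since $Z$ is a contraction, each of
$$\|(I-Z)\alpha\|^2,\qquad\|(I-Z^*)\alpha\|^2,\qquad\|\alpha\|^2-\|Z\alpha\|^2$$
is at most $2\theta\mathcal E(Z)$. For two such operators $Y$ and $Z$, the identity $I-YZ=(I-Y)+(I-Z)-(I-Y)(I-Z)$ now yields
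$$\sqrt{\mathcal E(YZ)}\le\sqrt{\mathcal E(Y)}+\sqrt{\mathcal E(Z)},\qquad
|\mathcal D(YZ)-\mathcal D(Y)-\mathcal D(Z)|\le4\varepsilon\sqrt{\mathcal E(Y)\mathcal E(Z)}. \tag{6}$$

If $|U|<\infty$, also put $\Lambda(U)=\theta^{-1}(1-\operatorname{Re}\psi(Ux))$. Taking $u=0$ in (3) gives
$$|\mathcal E(U)-\Lambda(U)+1|\le|U|. \tag{7}$$

*Step 2: Two bounds on the drift.* Let $U$ be a contraction of $H$ with $\mathcal E(U)=O(1)$ and $|U|\le e^u$, where $u$ is a fixed real number. We claim that
$$-u-O(\varepsilon)\ \le\ \mathcal D(U)\ \le\ \Lambda(U)+O(\varepsilon). \tag{8}$$
Note that $\Lambda(U)=O(1)$ by (7).

Since $S^{1/2}$ commutes with $U$, we have $\operatorname{Re}\langle(I-U)S\alpha,\alpha\rangle\ge0$. Therefore, by (5) applied to $I$ and to $U$ with no translation,
$$\theta\mathcal D(U)\le\operatorname{Re}\langle(I-U)A\alpha,\alpha\rangle=\kappa\theta\Lambda(U)+O(\varepsilon\theta).$$
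As $\kappa=1+O(\varepsilon)$, this is the upper bound.

For the lower bound, let $Z=U\tau_u$. Since $I-S=I-A+J$ is nonnegative and commutes with $Z$,
$$0\le\operatorname{Re}\langle(I-Z)(I-S)\alpha,\alpha\rangle=\operatorname{Re}\langle(I-Z)(I-A)\alpha,\alpha\rangle+\theta\mathcal D(Z).$$
From (3), (5) and $|U|e^{-u}\le1$, we get
$$\begin{aligned}
\operatorname{Re}\langle(I-A)\alpha,\alpha\rangle&\le1-\kappa-\theta+\varepsilon\theta,\\
\operatorname{Re}\langle Z(I-A)\alpha,\alpha\rangle&\ge(1-\kappa)e^{-\theta u}\operatorname{Re}\psi(Ux)-\theta-\varepsilon\theta .
\end{aligned}$$
The terms $-\theta$ cancel on subtraction. Also $1-\kappa\le\varepsilon$, and $1-e^{-\theta u}\operatorname{Re}\psi(Ux)=O(\theta)$. It follows that $\mathcal D(Z)\ge-O(\varepsilon)$.

It remains to remove the translation. By (3), $\mathcal E(\tau_u)=O(1)$. Moreover $\operatorname{Re}\langle J\alpha,\alpha\rangle=0$ and $J=\frac12(A-A^*)$, so (5) gives
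$$\mathcal D(\tau_u)=\frac{\operatorname{Re}\langle\tau_{-u}A\alpha,\alpha\rangle-\operatorname{Re}\langle\tau_uA\alpha,\alpha\rangle}{2\theta}
=\kappa\,\frac{\sinh\theta u}{\theta}+O(\varepsilon)=u+O(\varepsilon).$$
By (6), $\mathcal D(U)=\mathcal D(Z)-\mathcal D(\tau_u)+O(\varepsilon)\ge-u-O(\varepsilon)$. This proves (8).

*Step 3: The individual kernels have bounded dissipation.* Choose $\lambda$ with $|\lambda|=1$ and $\lambda\psi(Kx)=|\psi(Kx)|$. If $\Lambda(\lambda K)>\gamma$, then (4) holds. So assume that $\Lambda(\lambda K)\le\gamma$. Then $\mathcal E(\lambda K)=O(1)$ by (7). Since $\mathcal E$ is affine and nonnegative, $\mathcal E(\lambda Q_w)=O(1)$ for each product $Q_w$ which has positive weight in $K$.

If $l=1$, set $B_0=I$ and $B_i=\lambda Q_i$. Then $\mathcal E(B_i)=O(1)$ for $0\le i\le k$.

Otherwise the $Q_i$ are damped, and we set $B_0=\lambda I$ and $B_i=Q_i$. We reach the same conclusion by a telescoping argument like those of Chlebicka et al. (2025) and Kwon et al. (2026). Fix $w$ of positive weight. Put $\alpha_0=\alpha$ and $\alpha_j=Q_{w_j}\alpha_{j-1}$, so that $\alpha_l=Q_w\alpha$. The losses $\|\alpha_{j-1}\|^2-\|\alpha_j\|^2$ are nonnegative, and their sum is $O(\theta)$.

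The function $q_i(y)=(\operatorname{Re}\langle(I-Q_i)y,y\rangle)^{1/2}$ is a seminorm on $\mathcal H$, with
$$\|y-Q_iy\|\le\sqrt2\,q_i(y)\le2\|y\|.$$
Damping gives $q_{w_j}(\alpha_{j-1})=O(\sqrt\theta)$. Hence $\|\alpha_j-\alpha\|=O(\sqrt\theta)$ for all $j$, and so $q_{w_j}(\alpha)=O(\sqrt\theta)$. Every index $i$ occurs in some such $w$, so $\mathcal E(Q_i)=O(1)$. Finally,
$$|1-\lambda|\,\|\alpha\|\le\|\alpha-\lambda\alpha_l\|+\|\alpha_l-\alpha\|=O(\sqrt\theta),$$
whence $\mathcal E(\lambda I)=|1-\lambda|^2\|\alpha\|^2/(2\theta)=O(1)$.

*Step 4: Comparing the scans.* Form $K'$ and $W'$ from $K$ and $W$ by replacing each $Q_i$ with $B_i$. In both cases $\lambda K=B_0K'$, and $W'$ is a unimodular multiple of $W$, so that $|W'|\le\omega$. Let $d=\sum_{i=1}^kf_i\,\mathcal D(B_i)$. By (6) and affinity, $\mathcal E(W')=O(1)$ and
$$\mathcal D(W')=md+O(\varepsilon),\qquad\mathcal D(\lambda K)=\mathcal D(B_0)+ld+O(\varepsilon).$$
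The lower bound in (8) gives $md\ge\log(1/\omega)-O(\varepsilon)$ and $\mathcal D(B_0)\ge-O(\varepsilon)$. The upper bound in (8) then gives $\Lambda(\lambda K)\ge\gamma-O(\varepsilon)$. This is (4).

*Step 5: The spectral radius.* Let $r=1-\theta(\gamma-C\varepsilon)$, which lies in $(0,1)$ for small $\theta$. For $z\in\mathbb C$ and $\|x\|_\theta=1$, (4) gives
$$\|(z-K)x\|_\theta\ge|\psi((z-K)x)|\ge|z|-r.$$
Factor out the vectors of seminorm zero, and complete. Then $K$ acts boundedly on the resulting Banach space, and has no approximate eigenvalue of modulus greater than $r$. A spectral point of maximal modulus is always an approximate eigenvalue. Hence $r_{\mathcal N_\theta}(K)\le r$, and $r^{1/(l\theta)}\to\omega^{1/m}$ as $\theta\downarrow0$.

For a general $W$, apply this to the scans $W^j$ with $\|W^j\|_{\mathcal N}<1$. Letting $\omega\downarrow\|W^j\|_{\mathcal N}$ and then $j\to\infty$ gives (2). □

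If the powers of the kernels are bounded, the frequencies no longer matter.

**Corollary 2.1** *Let the $Q_i$ be stationary, with $\sup_n\|Q_i^n\|_{\mathcal N}<\infty$. If some scan is $\mathcal N$-geometrically ergodic, then each admissible scan is $\mathcal N_\theta$-geometrically ergodic for all sufficiently small $\theta>0$.*

**Proof:**
Let $M\ge1$ bound all the $\|Q_i^n\|_{\mathcal N}$. Passing to a power of the given scan, we obtain a scan $W_0$ with $\|W_0\|_{\mathcal N}<1/M$. Say it has length $m$ and frequencies $g_i$. Let $f_i>0$ be the frequencies of the admissible scan. For large $n$, the numbers $c_i=f_i+\frac mn(f_i-g_i)$ are positive, and they sum to 1. Then $W=W_0\sum_ic_iQ_i^n$ is a scan with frequencies $f_i$, and $\|W\|_{\mathcal N}<1$. Apply Theorem 2.1. □

## 3 Inheritance by hybrid samplers

Now let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_k$, and let $P_i$ redraw $x_i$ from $\pi(\cdot\mid x_{-i})$. As in Roberts and Rosenthal (1997), DUGS denotes $P_1\cdots P_k$, and RSGS denotes $\frac1k\sum P_i$.

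Without reference to a norm, a kernel $K$ is *geometrically ergodic* if there is $\rho<1$ with $\|K^n(x,\cdot)-\pi\|_{\rm var}\le C_x\rho^n$ for $\pi$-a.e. $x$. It is *$V$-uniformly ergodic* if $\|K^n(x,\cdot)-\pi\|_V\le CV(x)\rho^n$ for all $x$. We write
$$|||T|||_V=\sup_x\frac{\|T(x,\cdot)\|_V}{V(x)},$$
and note that $\|T\|_{\mathcal N}\le|||T|||_V$ when $\mathcal N=\|\cdot\|_V$.

We shall use two facts about a $\phi$-irreducible, aperiodic, stationary kernel $K$ on a countably generated space. They are contained in Section 2 of Roberts and Rosenthal (1997), and the first rests on Nummelin and Tweedie (1978).

- (F1) Every set of positive measure contains a *hyper-small* set $B$. This means that $\pi(B)>0$, and that $K^j(x,\cdot)\ge\delta\,\pi(\cdot\cap B)$ for all $x\in B$, for some $j$ and some $\delta>0$. If $\pi(\cdot\mid B)K^n\to\pi$ geometrically fast in total variation for one such $B$, then $K$ is geometrically ergodic.
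- (F2) If $K$ is reversible and geometrically ergodic, then $\|K\|_2<1$.

We begin with examples which limit what can be hoped for.

**Proposition 3.1** *Let $\pi$ be uniform on the torus $(\mathbb R/\mathbb Z)^2$, so that DUGS produces independent samples. Each of the following occurs for some stationary kernels $Q_1,Q_2$, where $Q_i$ changes only $x_i$. Write $K=\frac12(Q_1+Q_2)$.*

*(a) For some $V\ge1$ with $\pi(V)<\infty$, we have $|||Q_i|||_V<\infty$ and $|||Q_i^n-P_i|||_V\to0$ for $i=1,2$. Yet $K$ is not $\|\cdot\|_V$-geometrically ergodic, and is not $V^a$-uniformly ergodic for any $a\ge0$.*

*(b) For some $V_1,V_2\geq1$ with $\pi(V_j)<\infty$, we have $|||Q_i|||_{V_j}<\infty$ for all $i,j$, and $|||Q_i^n-P_i|||_{V_i}\to0$ for $i=1,2$. Yet $K$ is not geometrically ergodic.*

*(c) $Q_i^2=P_i$ for $i=1,2$. Yet $Q_1Q_2$ has an invariant set of measure $\frac12$.*

**Proof:**
Let $R_1,R_2$ be kernels on a countable set of labels, both preserving a positive probability $\varpi$. Partition the circle into Borel sets $I_s$ of measure $\varpi(s)$, and give $x$ the label $s$ if $x_1+x_2\in I_s$. Let $Q_i$ draw a new label $s'$ from $R_i(s,\cdot)$, and then choose $x_i$ uniformly subject to $x_1+x_2\in I_{s'}$.

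Then $Q_i$ is stationary, and under any scan of the $Q_i$ the label follows the same scan of the $R_i$. If $V(x)=v(s)$, then
$$\|Q_i^n(x,\cdot)-P_i(x,\cdot)\|_V=\|R_i^n(s,\cdot)-\varpi\|_v .$$
So it suffices to construct $R_1$ and $R_2$. Recall that a $\phi$-irreducible aperiodic kernel $R$ is $v$-uniformly ergodic if it has an accessible state $0$ with $Rv(0)<\infty$ and $Rv\le v/2$ elsewhere (Meyn and Tweedie, 1993, Theorem 16.0.1).

(a) The labels are $0$ and the triples $(j,h,c)$ with $j,h\ge1$ and $c\in\{1,2\}$. Put $\varpi(0)=\frac12$ and $\varpi(j,h,c)=\frac{21}4\,8^{-j}4^{-h}$. Let $R_i$ move
$$(j,h,c)\ \longmapsto\ \begin{cases}(j-1,\,h-1,\,i),&c=i,\\(j-1,\,h+1,\,i),&c\ne i,\end{cases}$$
where a triple with a zero entry is read as the label $0$. The $\varpi$-mass $\iota_i(y)$ which these moves bring to a triple $y$ is at most $(\frac1{32}+\frac12)\varpi(y)$. Set $R_i(0,y)=2(\varpi(y)-\iota_i(y))$, and put the remaining probability, which is positive, on $0$. Then $\varpi R_i=\varpi$.

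Let $v(0)=1$ and $v(j,h,c)=2^h$, so that $\varpi(v)<\infty$ and $R_iv/v$ is bounded. Let $v_i=4v$ at triples with $c\ne i$, and $v_i=v$ elsewhere. Then $R_iv_i\le v_i/2$ off $0$. Since $v\le v_i\le4v$, each $R_i$ is $v$-uniformly ergodic.

Now start $K$ from a point $x$ whose label has $j,h>n$. For $n$ steps, $h$ performs a simple symmetric random walk. Hence
$$K^nV^a(x)=\cosh(a\log2)^n\,V^a(x).$$
This excludes $V^a$-uniform ergodicity for $a>0$. Taking $\nu=\delta_x-\pi$ and letting $h\to\infty$ shows that $K^n$ has operator norm at least $(5/4)^n$ with respect to $\|\cdot\|_V$. The label $0$ is not reached during these $n$ steps, which excludes $a=0$.

(b) We use a chain of the type considered by Häggström (2005) and Kontoyiannis and Meyn (2012). The labels are $0$ and the pairs $(n,j)$ with $1\le j\le n$. Let $R_1(0,0)=\frac23$ and $R_1(0,(n,n))=4^{-n}$. From $(n,j)$, let $R_1$ move to $(n,j-1)$, where $(n,0)$ is read as $0$. The stationary law has $\varpi(n,j)=4^{-n}\varpi(0)$.

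The drift criterion shows that $R_1$ is $v_1$-uniformly ergodic, with $v_1(0)=1$ and $v_1(n,j)=2^j$. Obtain $R_2$ and $v_2$ from $R_1$ and $v_1$ by the reflection $j\mapsto n+1-j$. All the ratios $R_iv_j/v_j$ are bounded.

Since $R_2$ is the time reversal of $R_1$, their average is reversible. In stationarity, it leaves the set $\{(n,j):1\le j\le n\}$ with conditional probability $1/n$. It therefore has no spectral gap, and by (F2) it is not geometrically ergodic. Hence neither is $K$.

(c) Let $\varpi$ be uniform on $\{0,1\}^2$. Let $R_1$ send $(s_1,s_2)$ to $(\beta,s_1)$, and let $R_2$ send it to $(s_2,\beta)$, where $\beta$ is a fresh fair bit. Then $R_i^2(s,\cdot)=\varpi$, while $R_1R_2$ preserves $s_1$. □

Our main result is the following.

**Theorem 3.1** *Let $\mathcal N$ be any norm. Let $Q_1,\dots,Q_k$ be stationary kernels with*
$$\|Q_i\|_{\mathcal N}<\infty\qquad\text{and}\qquad\lim_{n\to\infty}\|Q_i^n-P_i\|_{\mathcal N}=0.$$
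*Let $K$ be an admissible scan of the $Q_i$, for instance $\frac1k(Q_1+\dots+Q_k)$.*

*(i) If DUGS or RSGS is $\mathcal N$-geometrically ergodic, then $K$ is $\mathcal N_\theta$-geometrically ergodic for all sufficiently small $\theta>0$.*

*(ii) If DUGS or RSGS is either $\mathcal N$-geometrically or $\|\cdot\|_2$-geometrically ergodic, then there are $\theta,\rho\in(0,1)$ and $C<\infty$ such that*
$$|\nu K^n(g)|\le C\rho^n\big(\|\nu\|_2\|g\|_2\big)^{1-\theta}\big(\mathcal N(\nu)\,\mathcal N^*(g)\big)^\theta \tag{9}$$
*for all $n$, all $\nu\in\mathcal L$, and all $g\in L^2(\pi)$ with $\mathcal N^*(g)<\infty$.*

*(iii) Suppose, in the situation of (ii), that $\mathcal N\le c\|\cdot\|_2$ on $L^2_0$. Then there is $C'<\infty$ such that every probability measure $\mu$ with density in $L^2(\pi)$ satisfies*
$$\mathcal N(\mu K^n-\pi)\le C'\rho^n\|\mu-\pi\|_2 .$$

**Remark 3.1** *1. By Proposition 3.1(a), we cannot replace $\mathcal N_\theta$ by $\mathcal N$ in (i). By part (b), the norm cannot be allowed to depend on $i$. By part (c), damping cannot simply be dropped for deterministic scans.*

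*2. The extra condition in (iii) holds for the $V$-norm if $\pi(V^2)<\infty$. It holds for the Kantorovich norm on a Polish metric space if $\pi$ has a finite second moment. In the latter case, (iii) is geometric convergence in the Wasserstein distance $W_1$.*

**Proof:**
(i) The hypotheses imply that $\|P_i\|_{\mathcal N}<\infty$ and $\sup_n\|Q_i^n\|_{\mathcal N}<\infty$. Let $G$ be the Gibbs sampler in question, and choose $j$ with $\|G^j\|_{\mathcal N}<1$. Following Roberts and Rosenthal (1997), form $G_n$ from $G$ by replacing each $P_i$ with $Q_i^n$. Then $\|G_n^j-G^j\|_{\mathcal N}\to0$. So for large $n$, $G_n$ is an $\mathcal N$-geometrically ergodic scan of the $Q_i$, and Corollary 2.1 applies.

(ii) If $G$ is $\mathcal N$-geometrically ergodic, then (i) and Lemma 2.1(a) give $\|K^n\|_{\mathcal N_\theta}\le C\rho^n$. Parts (b) and (c) of that lemma then give (9).

Suppose instead that $\|G^j\|_2<1$. Since $\|G^j\|_{\mathcal N}<\infty$, Lemma 2.1(a) provides a small $\theta'>0$ with $\|G^j\|_{\mathcal N'}<1$, where $\mathcal N'=\mathcal N_{\theta'}$. It also gives $\|Q_i\|_{\mathcal N'}<\infty$ and
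$$\|Q_i^n-P_i\|_{\mathcal N'}\le2\|Q_i^n-P_i\|_{\mathcal N}^{\theta'}\to0.$$
By the first case, (9) holds for $\mathcal N'$ with some exponent $\theta$. Lemma 2.1(b) and (c) give
$$\mathcal N'(\nu)\le C\|\nu\|_2^{1-\theta'}\mathcal N(\nu)^{\theta'},\qquad(\mathcal N')^*(g)\le C\|g\|_2^{1-\theta'}\mathcal N^*(g)^{\theta'}.$$
Substituting these, we obtain (9) for $\mathcal N$ with exponent $\theta\theta'$.

(iii) Let $\nu=\mu-\pi$. Since $\mathcal N$ is a continuous seminorm on $L^2_0$, the Hahn–Banach theorem gives a mean-zero $g\in L^2(\pi)$ with $\mathcal N^*(g)\le1$ and $\nu K^n(g)=\mathcal N(\nu K^n)$. Necessarily $\|g\|_2\le c$. Apply (9). □

For $V$-norms we recover geometric ergodicity in its usual sense.

**Corollary 3.1** *Let $\mathcal X$ be countably generated, and let $V:\mathcal X\to[1,\infty)$ be measurable. Let the $Q_i$ be stationary, with $|||Q_i|||_V<\infty$ and $|||Q_i^n-P_i|||_V\to0$. Suppose either that RSGS is $\pi$-irreducible and geometrically ergodic, or that DUGS is $V$-uniformly ergodic.*

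*Then every random scan $\sum f_iQ_i$ with all $f_i>0$ is $\pi$-irreducible, aperiodic and geometrically ergodic. If the $Q_i$ are lazy, the same holds for every scan with positive frequencies.*

**Remark 3.2** *The conditions on $Q_i$ can be checked by drift and minorization. Let $v_i=\inf_{x_i}V$. Suppose that, for each fixed $x_{-i}$, the kernel $Q_i$ changes only $x_i$ and preserves $\pi(\cdot\mid x_{-i})$. Suppose also that it satisfies $Q_iV\le\lambda V+bv_i$, and has a one-step minorization with constant $\delta>0$ on $\{V\le Rv_i\}$. If $\lambda<1$ and $R>2b/(1-\lambda)$, and $\lambda,b,R,\delta$ do not depend on $x_{-i}$, then the conditions follow from Harris's theorem (Hairer and Mattingly, 2011) applied to $V/v_i$.*

**Proof:**
Let $K$ be the scan, let $G$ be the Gibbs sampler in the hypothesis, and let $\mathcal N=\|\cdot\|_V$. If $G$ is RSGS, then it is reversible, and its convergence makes it aperiodic. So $\|G\|_2<1$ by (F2). If $G$ is DUGS, then it is $\mathcal N$-geometrically ergodic and $\pi$-irreducible. In both cases (9) holds.

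Fix $x$ and a set $D$ with $\pi(D)>0$, and choose $j$ with $G^j(x,D)>0$. With $G_n$ as above, $|||G_n^j-G^j|||_V\to0$, so $G_n^j(x,D)>0$ for some $n$. Our assumptions on $K$ give $K\ge cQ_i$ for all $i$, with $c>0$. Thus some power of $K$ dominates a positive multiple of $G_n^j$. It follows that $K$ is $\pi$-irreducible, and so $\pi$ is its only stationary probability.

Let $B$ be any set of positive measure on which $V$ is bounded, and let $\mu=\pi(\cdot\mid B)$. Then $\mu-\mu K\in\mathcal L$. If $|g|\le1$, then $\|g\|_2\le1$ and $\mathcal N^*(g)\le1$. So (9) gives
$$\|\mu K^n-\mu K^{n+1}\|_{\rm var}\le C_B\,\rho^n .$$
Hence $\mu K^n$ converges geometrically fast in total variation. The limit is stationary, and therefore equals $\pi$.

If $K$ were periodic, taking $B$ inside a cyclic class would contradict this convergence. So $K$ is aperiodic. Finally, take $B$ to be a hyper-small subset of a sublevel set of $V$ of positive measure, and apply (F1). □

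The same argument applies, through Corollary 2.1, to mixtures with no Gibbs structure. On a countably generated space, let $Q_1$ be $V$-uniformly ergodic, and let all the $Q_i$ be stationary with $\sup_n|||Q_i^n|||_V<\infty$. Then every mixture of the $Q_i$ with positive weights is geometrically ergodic.

Finally, we note that Corollary 3.1 reaches chains which no choice of a $\pi$-contracting norm can treat. In the construction for Proposition 3.1(b), take both label kernels equal to $R_1$. The corollary shows that $K=\frac12(Q_1+Q_2)$ is geometrically ergodic.

Given $h$, choose $n\ge h+2$. Let $\nu$ be the difference of the uniform distributions on the sets labelled $(n,n)$ and $(n,n-1)$. Then $\nu K^h$ is the corresponding difference for $(n,n-h)$ and $(n,n-1-h)$. The labels $(n,j)$ have equal mass, so a stationary kernel which permutes them carries $\nu K^h$ back to $\nu$. Consequently $\|K^h\|_{\mathcal N}\ge1$ for all $h$, whenever $\mathcal N$ is $\pi$-contracting and is finite and positive on the non-zero bounded densities in $\mathcal M_0$. In particular, this hybrid is not uniformly ergodic and has no $L^2$ spectral gap.

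## 4 Appendix: The supporting functional for $\|\cdot\|_\theta$

Here we prove Lemma 2.2. Inner products are linear in the first argument.

Let $p(y)=\liminf_{y'\to y}p_0(y')$ be the lower semicontinuous envelope of $p_0$ on $H$. It is subadditive and absolutely homogeneous, with $p\le p_0$. Since $U$ is continuous, $p(Uy)\le|U|\,p(y)$ whenever $p(y)<\infty$. Since the Hilbert norm is continuous, replacing $p_0$ by $p$ does not change $F(s,y)$.

The function
$$\Phi_s(b)=\|x-b\|^2+e^{2s}p(b)^2$$
is lower semicontinuous and strongly convex. It therefore has a unique minimizer $b(s)$, and $\Phi_s(b')\ge\Phi_s(b(s))+\|b'-b(s)\|^2$ for all $b'$. Comparison with $b=x$ shows that $p(b(s))\le p(x)$. Adding the inequalities for $s$ and $s'$ then gives
$$2\|b(s)-b(s')\|^2\le|e^{2s}-e^{2s'}|\,p(x)^2 .$$
So $b(s)$ and $a(s)=x-b(s)$ are continuous in $s$. So is $F(s,x)$, being a finite concave function of $e^{2s}$, and hence so is $p(b(s))$.

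Let $p(y)<\infty$. Compare $b(s)$ with $b(s)+t\lambda y$, where $|\lambda|=1$ and $t\downarrow0$, and also with $(1+t)b(s)$, where $t\to0$. This gives
$$|\langle y,a(s)\rangle|\le e^{2s}p(b(s))\,p(y),\qquad\langle b(s),a(s)\rangle=e^{2s}p(b(s))^2. \tag{10}$$
The second relation shows that $\langle x,a(s)\rangle=F(s,x)$. Writing $y=(y-\eta)+\eta$, and using the first relation with Cauchy–Schwarz, shows that
$$|\langle y,a(s)\rangle|\le F(s,x)^{1/2}F(s,y)^{1/2}.$$
Therefore
$$\psi(y)=\int_{\mathbb R}e^{-2\theta s}\langle y,a(s)\rangle\,ds$$
satisfies $\psi(x)=1$ and $|\psi(y)|\le\|y\|_\theta$.

Put $\alpha(s)=e^{-\theta s}a(s)$ and $\beta(s)=e^{(1-\theta)s}p(b(s))$. Then $\|\alpha\|^2+\int\beta^2=1$. For $c>0$, using $b(s)$ as a trial point for $F(s+\log c,x)$ gives
$$c^{2\theta}=\int e^{-2\theta s}F(s+\log c,x)\,ds\le\|\alpha\|^2+c^2\int\beta^2 .$$
Equality holds at $c=1$, so the two sides have the same derivative there. Thus $\int\beta^2=\theta$ and $\|\alpha\|^2=1-\theta$.

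Since $a(s+u)=x-b(s+u)$, we have
$$\langle U\tau_u\alpha,\alpha\rangle=e^{-\theta u}\psi(Ux)-e^{-\theta u}\int e^{-2\theta s}\langle Ub(s+u),a(s)\rangle\,ds .$$
By (10), the last term has modulus at most
$$e^{-\theta u}|U|\int e^{2(1-\theta)s}p(b(s))\,p(b(s+u))\,ds=|U|\,e^{-u}\int\beta(s)\beta(s+u)\,ds\le\theta\,|U|\,e^{-u}.$$
This proves (3). □

## References

[1] F. Ascolani, G.O. Roberts, and G. Zanella (2024), Scalability of Metropolis-within-Gibbs schemes for high-dimensional Bayesian models. arXiv:2403.09416.

[2] J. Bergh and J. Löfström (1976), Interpolation spaces: an introduction. Springer-Verlag, Berlin.

[3] I. Chlebicka, K. Łatuszyński, and B. Miasojedow (2025), Solidarity of Gibbs samplers: the spectral gap. *Ann. Appl. Prob.* **35**. arXiv:2304.02109.

[4] J. Gaitonde and E. Mossel (2024), Comparison theorems for the mixing times of systematic and random scan dynamics. arXiv:2410.11136.

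[5] M. Gao, G.O. Roberts, and A.Q. Wang (2026), Weak Poincaré inequalities for two-component deterministic-scan Metropolis-within-Gibbs samplers. arXiv:2602.14692.

[6] O. Häggström (2005), On the central limit theorem for geometrically ergodic Markov chains. *Prob. Theory Rel. Fields* **132**, 74–82.

[7] M. Hairer and J.C. Mattingly (2011), Yet another look at Harris' ergodic theorem for Markov chains. *Progr. Probab.* **63**, 109–117.

[8] B. Jawerth, R. Rochberg, and G. Weiss (1986), Commutator and other second order estimates in real interpolation theory. *Ark. Mat.* **24**, 191–219.

[9] G.L. Jones, G.O. Roberts, and J.S. Rosenthal (2014), Convergence of conditional Metropolis-Hastings samplers. *Adv. Appl. Prob.* **46**, 422–445.

[10] I. Kontoyiannis and S.P. Meyn (2012), Geometric ergodicity and the spectral gap of non-reversible Markov chains. *Prob. Theory Rel. Fields* **154**, 327–339.

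[11] Y. Kwon (2026), Cost comparisons for random and deterministic scans in component-wise Markov chains. arXiv:2610.01121.

[12] Y. Kwon, G.L. Jones, and Q. Qin (2026), Solidarity of spectral gaps for component-wise Markov chains. arXiv:2604.23229.

[13] G. Lumer (1961), Semi-inner-product spaces. *Trans. Amer. Math. Soc.* **100**, 29–43.

[14] S.P. Meyn and R.L. Tweedie (1993), Markov chains and stochastic stability. Springer-Verlag, London.

[15] E. Nummelin and R.L. Tweedie (1978), Geometric ergodicity and R-positivity for general Markov chains. *Ann. Prob.* **6**, 404–420.

[16] Q. Qin and G.L. Jones (2022), Convergence rates of two-component MCMC samplers. *Bernoulli* **28**, 859–885.

[17] Q. Qin, N. Ju, and G. Wang (2023), Spectral gap bounds for reversible hybrid Gibbs chains. arXiv:2312.12782.

[18] G.O. Roberts and J.S. Rosenthal (1997), Geometric ergodicity and hybrid Markov chains. *Elect. Comm. in Probab.* **2**, 13–25.

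[19] G.O. Roberts and J.S. Rosenthal (1998), Two convergence properties of hybrid samplers. *Ann. Appl. Prob.* **8**, 397–407.

[20] R. Rochberg and G. Weiss (1983), Derivatives of analytic families of Banach spaces. *Ann. Math.* **118**, 315–347.
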